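# The survival threshold of a generalized contact process with excitation and inhibition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the excitatory-inhibitory contact process of Chariker, De Masi, Lebowitz and Presutti on the infinite lattice, at a large but fixed Kac range $\gamma^{-1}$. Both types of neurons act through the same kernel $J$. The macroscopic equations have an active uniform state when an explicit number $\kappa$ is less than 1. We prove that for $\kappa>1$ every neuron eventually stops firing. Suppose instead that $\kappa<1$, that $J$ is positive definite, and that inhibition is at least as strong as excitation. Then, for every firing threshold $k$ and in every dimension, activity can survive from a single excitatory neuron and there is an active stationary state. Given survival, the long time densities approach their mean field values as $\gamma\to0$. For the purely excitatory process with positive definite $J$ we obtain the same threshold when $k\le4$, and the densities when $k\le3$. The main tool is a mean field version of the burning test for sandpiles.

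*Keywords: generalized contact process, integrate and fire, inhibition, Kac potential, phase transition.*

## 1. Introduction

A hydrodynamic limit controls a particle system on bounded time intervals. It does not determine the phases of the system at a fixed interaction range. In infinite volume, fluctuations produce arbitrarily large regions in arbitrary states, and one has to know whether the macroscopic dynamics repairs them.

Chariker, De Masi, Lebowitz and Presutti [5] derived macroscopic equations for a contact process in which a site must be hit $k$ times before it becomes active. In Section 8.2 of that paper they add inhibitory neurons, and they leave the analysis of the resulting equations for later work. The purely excitatory equations were studied by Chariker and Lebowitz [6]. They found a linearly stable active state above an explicit threshold, and showed that for $k>1$ activity can nevertheless die out. From simulations with $k=2$ they conjectured that a large enough active region always spreads.

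For $k=1$ the critical value of the lattice model converges to its mean field value [3]. For $k\ge2$ the usual tools are missing. The process is not attractive, it has infinitely many absorbing configurations, and no dual like the one used for spiking neurons in [9] is known. Moreover, a small density of activity dies in a resting medium. So survival cannot be deduced from growth at low density, as it is for the non-monotone model in [1].

In this paper we locate the threshold of the lattice model for every $k$, when inhibition balances or dominates excitation and the two have a common positive definite kernel. Strong inhibition is the regime associated with irregular firing in network models [4]. In this regime we also prove the spreading conjectured in [6], and we identify the long time densities. The method covers the original process of [5] for small $k$ as well.

The proof starts from the observation behind Dhar's burning test [7]: of two neighbors, the one that fired earlier has since received input from the other. We turn this into an inequality for convex functions of the received input. Combined with a multiplier of the kind used by Zames and Falb [13] in feedback stability, it shows that a large region which has been active for long enough can never fall silent under the macroscopic dynamics. A block construction as in [2] transfers this to the lattice.

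Section 2 contains the model and the results, and Section 3 treats a single neuron. Sections 4 and 5 concern the macroscopic equations, and Sections 6 and 7 the particle system. Section 8 lists the cases left open.

## 2. The model and the results

**The Kac potential.** We use macroscopic coordinates, so the sites are $x\in\gamma\mathbb Z^d$ with $\gamma^{-1}\in\mathbb N$. Distances are in the sup norm. The kernel $J\ge0$ is smooth and even, is supported in $\{|x|\le1\}$, and has integral 1. It is *positive definite* if its Fourier transform satisfies $\hat J\ge0$, as happens for $J=j*j$ with $j$ even. We set $N=\sum_{x\in\gamma\mathbb Z^d}J(x)\sim\gamma^{-d}$.

**The time evolution.** Fix $k\ge2$, $\lambda_1>0$ and $\lambda_2\ge0$. Each site carries an excitatory neuron with potential $U^1(x)$ and an inhibitory neuron with potential $U^2(x)$, both in $\{0,\dots,k\}$. A neuron at level $k$ is *active*. Put
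$$b_j(x)=\frac1N\sum_yJ(x-y)\mathbf 1_{U^j(y)=k}\in[0,1].$$
Each neuron at $x$ makes the following jumps:

- $i\to i+1$ at rate $\lambda_1b_1(x)$, for $i<k$;
- $i\to i-1$ at rate $\lambda_2b_2(x)$, for $0<i<k$;
- $k\to0$ at rate 1. This jump is a *firing*.

We write the single neuron generator as $Q_b=Q_0+b_1Q_1+b_2Q_2$. For $\lambda_2=0$ the excitatory neurons form the generalized contact process of [5].

Let $e_0,\dots,e_k$ be the unit row vectors. The empirical measure is $\pi_t=(\pi^1_t,\pi^2_t)$, where $\pi^j_t=N^{-1}\sum_xe_{U^j_t(x)}\delta_x$. We denote by $\mathcal S$ the event that at every time some excitatory neuron is active. Once none is active, none can become active again.

**The macroscopic equations.** The densities $\rho_j(x,t)$ are probability row vectors, measurable in $x\in\mathbb R^d$, and
$$\partial_t\rho_j=\rho_jQ_b,\qquad b_j=J*u_j,\qquad u_j=\rho_j(k),\qquad j=1,2.\tag{2.1}$$
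The Cauchy problem has a unique global solution, by Picard iteration in $L^\infty$.

**The threshold.** Let $\Gamma$ be the passage time from $0$ to $k$ of the chain with generator $Q_1+Q_2$. Its mean is
$$\kappa=\frac1{\lambda_1}\sum_{i=0}^{k-1}(k-i)\Big(\frac{\lambda_2}{\lambda_1}\Big)^i .$$
For $\kappa<1$, let $\rho^*(k)=u^*=1-\kappa$, and for $i<k$ let $\rho^*(i)$ be the mean time this chain spends at $i$. Then $\rho_1=\rho_2=\rho^*$ solves (2.1).

Unless stated otherwise, constants $c,C>0$ depend only on $d,k,\lambda_1,\lambda_2,J$.

**Theorem 2.1.** *Let $\kappa>1$ and let $\gamma$ be small enough. Then, from any initial configuration, each neuron fires a finite expected number of times.*

**Theorem 2.2.** *Let $J$ be positive definite and $\kappa<1$. Assume one of the following:*

*(a) $\lambda_2\ge\lambda_1$;*

*(b) $\lambda_2=0$ and $k\le3$;*

*(c) $\lambda_2=0$ and $k=4$;*

*(d) $\kappa<1/2$.*

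*Let $\gamma$ be small enough. Then, from any configuration with an active excitatory neuron, there is positive probability that $\mathcal S$ occurs and some neuron fires infinitely often. There is also a translation invariant stationary measure $\nu$ with $\nu(U^1(0)=k)\ge c$.*

In cases (a)–(c) the threshold is therefore $\kappa=1$ in the limit $\gamma\to0$. For instance, it is $\lambda_1=k(k+1)/2$ when $\lambda_1=\lambda_2$.

**Theorem 2.3.** *Let $J$ be positive definite, let $\kappa<1$, and assume (a) or (b). There are $R,c_*>0$ with the following property. If a solution of (2.1) has $\rho_1(x,0)=\rho_2(x,0)=\rho^*$ for $|x|\le R$, with arbitrary data elsewhere, then*
$$\lim_{t\to\infty}\ \sup_{|x|\le c_*t}|\rho_j(x,t)-\rho^*|=0,\qquad j=1,2.$$

**Theorem 2.4.** *Under the assumptions of Theorem 2.3, for every $F\in C_c(\mathbb R^d)$, $\epsilon>0$ and $j=1,2$,*
$$\lim_{\gamma\to0}\ \sup_{U_0}\ \limsup_{t\to\infty}P_{U_0}\Big[\,\Big|\pi^j_t(F)-\rho^*\!\int F\Big|>\epsilon\ \Big|\ \mathcal S\Big]=0 .$$
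*The supremum is over configurations with an active excitatory neuron.*

In particular, all stationary measures supported on such configurations concentrate on the profile $\rho^*$ as $\gamma\to0$.

**Sketch of the proofs.** Up to a small error, the law of a neuron depends on the integrated input received since its last firing. The burning inequality of Section 4 says that, on spatial average, this input cannot be too small. This bounds the activity from below, whatever happens outside the region considered. In Section 5 the same inequality and an entropy estimate show that the mean activity is at least $u^*$. An exact balance law then leaves no room for fluctuations around $u^*$.

## 3. A single neuron

For vectors, $|\cdot|$ is the $\ell^1$ norm.

**Lemma 3.1.** *Let $b_1,b_2:[0,\infty)\to[0,1]$ be measurable, and let $\dot\delta=\delta Q_{b(t)}$ with $\sum_i\delta_0(i)=0$. Then*
$$|\delta_t|\le C|\delta_0|\,e^{-c\int_0^tb_1},\qquad \int_0^\infty|\delta_t(k)|\,dt\le C|\delta_0| .$$

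**Proof.** Take a time interval on which $\lambda_1b_1+\lambda_2b_2$ has integral 2, and split it into two parts with integral 1 each. Run two independent neurons with this input.

The first part lasts at least $(\lambda_1+\lambda_2)^{-1}$. So with probability at least $c$ both neurons are below $k$ at its end. In the second part one of the two inputs has integral at least $1/2$. With probability at least $c$ this input moves one neuron to the level of the other, and no other jump occurs.

Hence $|\delta|$, which never increases, contracts by a fixed factor on each such interval. This gives the first bound. The second follows from it, because $\dot\delta(k)=\lambda_1b_1\delta(k-1)-\delta(k)$. ∎

For a solution of (2.1) we write $u=u_1$, $b=b_1$ and
$$A(x;s,t)=\int_s^tu(x,s')\,ds',\qquad B(x;s,t)=\int_s^tb(x,s')\,ds'.$$
Thus $B=J*A$. Lemma 3.1, applied to $\rho_1-\rho_2$, gives
$$\int_t^\infty|u_1-u_2|(x,t')\,dt'\le Ce^{-cB(x;s,t)},\qquad s\le t.\tag{3.1}$$

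**The balance law.** Let $\phi(i)$ be the mean passage time from $i$ to $k$ for $Q_1+Q_2$, and let $\psi=Q_2\phi$. Then $\psi(0)=\psi(k)=0$ and
$$Q_b\phi=\kappa\mathbf 1_k-b_1(1-\mathbf 1_k)+(b_2-b_1)\psi .\tag{3.2}$$
Integrate this against $\rho_1$ and in time. Using (3.1) and $bu\le u$, we get on every time interval
$$(1+\kappa)A\ge B-C.\tag{3.3}$$

**The renewal formula.** Let $L$ and $p$ be the restrictions of $Q_1+Q_2$ and $\rho_1$ to the levels below $k$. Put $\Psi(r)=P[\Gamma>r]=e_0e^{rL}\mathbf 1$. Since $\partial_tp=b\,pL+ue_0+O(|b_1-b_2|)$, at each $x$ we have
$$1-u(t)=p(s)e^{B(s,t)L}\mathbf 1+\int_s^t\Psi(B(s',t))\,u(s')\,ds'+O\Big(\int_s^t|b_1-b_2|\Big).\tag{3.4}$$
The first term on the right lies between $0$ and $Ce^{-cB(s,t)}$.

Let $m$ be the renewal density of $\Gamma$, and extend $m'$ by zero to the negative axis. Since $k\ge2$ we have $m(0)=0$. Laplace transforms give $m'*\Psi=-\Psi'$ and $\int m'=1/\kappa$.

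**Lemma 3.2.** *Let $\kappa<1$. In each of the cases (a)–(d) there are an integrable $\mu\ge0$ on $[0,\infty)$ and a function $f(r)=\int(h-r)_+f''(dh)$, where $f''$ is a finite positive measure with an exponential tail, such that*
$$\Psi-\mu*\Psi\le f,\qquad |\mu|+\int_0^\infty f<1,\qquad\text{where } |\mu|:=\int_0^\infty\mu .\tag{3.5}$$
*In cases (a) and (b), moreover, $\Psi-\mu*\Psi=f$, the functions $\mu,\mu',m'$ are bounded and decay exponentially, and*
$$K(\tau):=\int_0^\infty\mu(r)m'(\tau+r)\,dr-\mathbf 1_{\tau>0}\big(\mu'(\tau)+|\mu|\,m'(\tau)\big)\ge0,\qquad\tau\in\mathbb R.\tag{3.6}$$

The proof is in Appendix A. The assumptions (a)–(d) are used only through this lemma.

## 4. The burning inequality

In Sections 4–6 we make the assumptions of Theorem 2.2. Fix a solution of (2.1) and times $t_1<t$. For a function $g$ on $[0,\infty)$ put
$$I_g(x,t)=\int_{t_1}^tg(B(x;s,t))\,u(x,s)\,ds .$$
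Given $h>0$, define a measure on $(t_1,t)$ by
$$\alpha_x(ds)=u(x,s)\,\mathbf 1_{B(x;s,t)<h}\,ds .$$
It records the firings at $x$ that have been followed by less than $h$ units of input. Since $\partial_tu\le\lambda_1b-u$, its mass satisfies $|\alpha_x|\le1+\lambda_1h$. Set
$$v(x)=|\alpha_x|-h,\qquad \Theta(x,y)=\frac h2\big(v(x)-v(y)\big)-\frac12\iint\operatorname{sgn}(s'-s)\,\alpha_x(ds)\,\alpha_y(ds').$$
The function $\Theta$ is antisymmetric.

**Lemma 4.1.** *For every $x$,*
$$I_{(h-\cdot)_+}(x,t)\le\frac{h^2}2-\frac12v(x)\,J*v(x)+\int J(x-y)\Theta(x,y)\,dy.\tag{4.1}$$
*Consequently, for a cube $\Lambda$ of side $\ell\ge1$,*
$$\frac1{|\Lambda|}\int_\Lambda I_f(x,t)\,dx\le\int_0^\infty f+\frac C\ell.\tag{4.2}$$

**Proof.** We have $B(x;s,t)\ge\int J(x-y)\,\alpha_y((s,t))\,dy$. Insert this bound and write $\mathbf 1_{s'>s}=\frac12+\frac12\operatorname{sgn}(s'-s)$. The left side of (4.1) is then at most
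$$h|\alpha_x|-\frac12\int J(x-y)\Big(|\alpha_x||\alpha_y|+\iint\operatorname{sgn}(s'-s)\,\alpha_x(ds)\alpha_y(ds')\Big)dy .$$
Substituting $|\alpha|=h+v$ gives (4.1).

Now integrate over $x\in\Lambda$. On $\Lambda\times\Lambda$ the term with $\Theta$ vanishes by antisymmetry, and the quadratic term is nonpositive because $\hat J\ge0$. The pairs with $y\notin\Lambda$ contribute at most $C(1+h)^2\ell^{d-1}$. Integrating against $f''(dh)$ gives (4.2), since $\int\frac12h^2f''(dh)=\int f$. ∎

We write $\Lambda^+$ for the 1-neighborhood of $\Lambda$.

**Proposition 4.2.** *There are $\ell\in\mathbb N$ and $M,c_0>0$ with the following property. Let $\Lambda$ be a cube of side $\ell$. Suppose that $B(x;t_0,t_1)\ge M$ and $B(x;t_1,t_2)\ge M$ for all $x\in\Lambda^+$. Then $\int_\Lambda u(x,t)\,dx\ge c_0$ for all $t\ge t_2$.*

**Proof.** Fix $x\in\Lambda$ and $t\ge t_2$. By (3.1), $\int_{t_1}^\infty|b_1-b_2|\le Ce^{-cM}$. So (3.4) gives, with $\epsilon=Ce^{-cM}$,
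$$I_\Psi(t)\ge1-u(t)-\epsilon,\qquad I_\Psi(t')\le1+\epsilon\quad\text{for all }t'\ge t_1 .$$
By Fubini's theorem,
$$I_{\mu*\Psi}(t)=\int_{t_1}^t\mu(B(t',t))\,I_\Psi(t')\,b(t')\,dt'\le|\mu|+\epsilon .$$
Hence (3.5) yields $u(x,t)\ge1-|\mu|-I_f(x,t)-2\epsilon$. Averaging with (4.2),
$$\frac1{|\Lambda|}\int_\Lambda u(x,t)\,dx\ge1-|\mu|-\int f-\frac C\ell-2\epsilon .$$
By (3.5) this is positive when $\ell$ and $M$ are large. ∎

**Definition 4.3.** Let $\Lambda_z=\ell z+[0,\ell)^d$ for $z\in\mathbb Z^d$, and let $T>0$. The block $(z,n)$ is *good* if, on each half of the interval $[nT,(n+1)T]$, we have $B\ge M$ throughout $\Lambda_z^+$. It is *very good* if this holds with $2M$ in place of $M$.

**Corollary 4.4.** *For $T$ large enough, if $(z,n)$ is good then $(z',n+1)$ is very good whenever $|z'-z|\le1$.*

**Proof.** On each half of $[(n+1)T,(n+2)T]$, Proposition 4.2 gives $\int_{\Lambda_z}A\ge c_0T/2$. Iterating (3.3) gives $B\ge c_i\,J^{*i}*A-C_i$ for every $i\ge1$. Positive definiteness implies $J(0)>0$, so for some $i$ the kernel $J^{*i}$ is bounded below by a positive constant on $\{|x|\le2\ell+1\}$. Hence $B\ge cT-C$ on $\Lambda_{z'}^+$. ∎

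We fix such a $T$, with $Tu^*\ge4M$. Then every block of the constant solution $\rho^*$ is very good.

## 5. Proof of Theorem 2.3

In this section we assume (a) or (b).

**Proposition 5.1.** *If a solution of (2.1) is defined for all $t\in\mathbb R$ and all its blocks are good, then $\rho_1=\rho_2=\rho^*$.*

**Proof.** By Lemma 3.1, $\rho_1=\rho_2=:\rho$. By (3.3) there is $T'$ such that $A(x;t-T',t)\ge1$ everywhere. Since $\partial_tu\ge-u$, there is $c_1>0$ with $c_1\le u,b\le1$. Put $a=u-u^*$.

*Delays.* For $r\in\mathbb R$ let $g^r(x,t)=g(x,s)$, where $s$ is defined by $B(x;s,t)=r$. In this proof superscripts $r$ and $\tau$ always denote such delays. A delay preserves the measure $b\,dt$ and moves time by at most $|r|/c_1$.

For a kernel $\theta$ on $[0,\infty)$ write $\theta\star g=\int\theta(r)g^r\,dr$. Let $q=u/b$ and $w=\lambda_1\rho(k-1)\ge0$. The equation for $p$ gives $p=\int_0^\infty e_0e^{rL}q^r\,dr$. Hence $1-u=\Psi\star q$ and $w=-\Psi'\star q=m'\star(1-u)$. It follows that
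$$a-\mu\star a=\int f-f\star q,\qquad w=\frac1\kappa-m'\star u,\qquad u=bw-\partial_tu.\tag{5.1}$$

*Weights.* Let $\omega=e^{-\beta(|x|+|t|)}$ with $\beta>0$ small. Set $\langle g\rangle=\iint\omega g\,dx\,dt$ and $\mathcal N=\langle|a|\rangle<\infty$. All constants below are independent of $\beta$. We write $X\gtrsim Y$ for $X\ge Y-C\beta\mathcal N$, and $X\approx Y$ when this holds in both directions.

Integration by parts and changes of variable give, for bounded $g$ and any constant $g_*$,
$$|\langle\partial_tg\rangle|+|\langle J*g-g\rangle|\le C\beta\langle|g-g_*|\rangle,\qquad |\langle b(g^r-g)\rangle|\le C\beta|r|e^{C\beta|r|}\langle|g-g_*|\rangle.\tag{5.2}$$
We always take for $g_*$ the value of $g$ on the constant solution. Factors such as $|r|e^{C\beta|r|}$ will be integrated against exponentially decaying kernels, so we leave them implicit in $\gtrsim$ and $\approx$.

Let $Q^*$ be $Q_b$ at $b_1=b_2=u^*$. The difference $\delta=\rho-\rho^*$ solves
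$$\partial_t\delta=\delta Q^*+(J*a)\,\rho\,(Q_1+Q_2).\tag{5.3}$$
By Lemma 3.1, $|\delta(t)|\le C\int_{-\infty}^te^{-c(t-s)}|J*a|(s)\,ds$. Therefore
$$\langle|\delta|\rangle\le C\mathcal N,\qquad\langle|\delta|^2\rangle\le C\langle(J*a)^2\rangle.\tag{5.4}$$

*Step 1: $\langle a-\mu\star a\rangle\gtrsim0$.* We use (4.1) with $t_1=-\infty$, so that $I_f=f\star q$. The measure $\alpha_x$ is supported on an interval $(\sigma,t)$ with $\int_\sigma^tb=h$ and $t-\sigma\le h/c_1$. Put
$$E(x,t)=\int_{t-h/c_1}^t\big(|a|+|J*a|\big)(x,s)\,ds,\qquad\text{so that}\quad \langle E\rangle\le Che^{C\beta h}\mathcal N .$$
We have $|u^*(t-\sigma)-h|\le\int_\sigma^t|J*a|$. Hence $\alpha_x$ is within $E(x,t)$, in total variation, of the measure $u^*\mathbf 1_{(t-h/u^*,t)}\,ds$, which does not depend on $x$. It follows that
$$|v|\le E,\qquad|\Theta(x,y)|\le C(1+h)\big(E(x,t)+E(y,t)\big).$$
By antisymmetry, the last term of (4.1) has weighted integral at most $C\beta(1+h)\langle E\rangle$. Positive definiteness applied to $\sqrt\omega\,v$, together with $|v|\le C(1+h)$, gives
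$$\langle v\,J*v\rangle\ge-C\beta(1+h)\langle E\rangle .$$
Integrating (4.1) against $f''(dh)$ and using (5.1) proves the claim.

*Step 2: $\langle\mu\star a-|\mu|a\rangle\gtrsim0$.* For $\tau\in\mathbb R$ define the relative entropy
$$D(\tau)=\big\langle b\,u^\tau\log(u^\tau/u)\big\rangle .$$
By (5.2), $D(\tau)\ge\langle b(u^\tau-u)\rangle\gtrsim0$. Also by (5.2),
$$\langle b\,u^\tau\log u^r\rangle\approx\langle b\,u^{\tau-r}\log u\rangle\approx\langle b\,u\log u\rangle-D(\tau-r).\tag{5.5}$$
Let $Y=\mu\star u$. By (5.1),
$$\mu\star a-|\mu|a=Y-|\mu|u=\Big(\frac Yu-|\mu|\Big)bw-\Big(\frac Yu-|\mu|\Big)\partial_tu .$$
In the first term we use $w\ge0$ and $u^r/u-1\ge\log u^r-\log u$. We then insert the formula for $w$ from (5.1) and apply (5.2) and (5.5):
$$\Big\langle\Big(\frac Yu-|\mu|\Big)bw\Big\rangle\ge\int\mu(r)\big\langle bw(\log u^r-\log u)\big\rangle dr\approx\iint\mu(r)m'(\tau)\big(D(\tau-r)-D(\tau)\big)\,dr\,d\tau .$$
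The second term, with its sign, equals $\partial_tY\,\log u-\partial_t(Y\log u-|\mu|u)$. Since $\partial_tY=-b\int\mu'(\tau)(u-u^\tau)\,d\tau$, its weighted integral is $\approx-\int\mu'(\tau)D(\tau)\,d\tau$. Adding the two terms and using (3.6),
$$\langle\mu\star a-|\mu|a\rangle\gtrsim\int_{\mathbb R}K(\tau)D(\tau)\,d\tau\gtrsim0 .$$

*Step 3: $\langle(J*a)^2\rangle\le C\beta\mathcal N$.* Since $|\mu|<1$, the sum of Steps 1 and 2 gives $\langle a\rangle\gtrsim0$. The balance law (3.2) reads $\partial_t(\rho\phi)=\kappa(u-b)+ba$. By (5.2) and (5.4),
$$u^*\langle a\rangle+\langle a\,J*a\rangle=\langle ba\rangle\approx0 .$$
Hence $\langle a\,J*a\rangle\le C\beta\mathcal N$. Applying $\hat J^2\le\hat J$ to $\sqrt\omega\,a$ gives $\langle a\,J*a\rangle\gtrsim\langle(J*a)^2\rangle$, and the claim follows.

*Step 4: $\mathcal N\le C\langle(J*a)^2\rangle$.* This step uses linear stability, which we check as in [6]. We have $\rho^*(Q_1+Q_2)=e_k-e_0$. So (5.3) and (5.4) give $a=G*a+\mathcal R$, with convolution in space and time, where
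$$G(x,t)=J(x)\,\big((e_k-e_0)e^{tQ^*}\big)(k)\,\mathbf 1_{t>0},\qquad\langle|\mathcal R|\rangle\le C\langle(J*a)^2\rangle .$$
For imaginary $s$ put $\chi(s)=E[e^{-s\Gamma/u^*}]$. Solving the linearized single neuron equation gives the transform
$$\hat G(\xi,s)=\hat J(\xi)\,\frac{1-\chi(s)}{s+1-\chi(s)}\quad(s\ne0),\qquad\hat G(\xi,0)=\kappa\hat J(\xi)<1 .$$
For $s\ne0$, the equation $\hat G=1$ would mean $s+1-\hat J=(1-\hat J)\chi$. This is impossible, because the left side has the larger modulus.

Wiener's lemma [12] states that if $G\in L^1$ and $\hat G\ne1$ everywhere, then $\mathrm{Id}-G*$ has an inverse $\mathrm{Id}+H*$ with $H\in L^1$. Replace $H$ by a close, compactly supported approximation. We obtain
$$a=\tilde G*a+\mathcal R+H*\mathcal R,$$
where $\|\tilde G\|_1\le1/4$ and $\tilde G$ has exponential tails. For small $\beta$ this gives $\mathcal N\le\mathcal N/2+C\langle|\mathcal R|\rangle$, which proves the claim.

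Steps 3 and 4 give $\mathcal N\le C\beta\mathcal N$. Taking $\beta$ small, we conclude that $a=0$, and then $\delta=0$. ∎

**Proof of Theorem 2.3.** The fields $b_j$ of all solutions are uniformly Lipschitz in $(x,t)$. So any sequence of solutions has a subsequence along which the $b_j$ converge locally uniformly and the $\rho_j$ converge weakly. The limit is again a solution. Together with uniqueness, this shows that the block $(0,0)$ is good if $R$ is large.

Now consider any solution for which $(0,0)$ is good. By Corollary 4.4, all blocks $(z,n)$ with $|z|\le n$ are good. Let $c_*=\ell/(2T)$. Take a sequence of such solutions, and points $(x_i,t_i)$ with $t_i\to\infty$ and $|x_i|\le c_*t_i$. Translate the $i$-th solution so that the block containing $(x_i,t_i)$ becomes $(0,0)$.

Every subsequential limit satisfies the hypothesis of Proposition 5.1. Hence $b_1,b_2\to u^*$ locally uniformly around $(x_i,t_i)$. Lemma 3.1 and Duhamel's formula then give $\rho_j(x_i,t_i)\to\rho^*$. ∎

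The proof shows that the convergence is uniform over all solutions for which $(0,0)$ is good.

## 6. Proof of Theorems 2.2 and 2.4

Good blocks of the particle system are defined as in Definition 4.3, using the microscopic field $b_1$. Fix configurations $\bar U=\bar U^\gamma$, periodic under $\mathbb Z^d$, whose empirical measures converge to $(\rho^*,\rho^*)\,dx$.

**Faulty blocks.** Let $F_1,F_2,\dots$ be a dense sequence in $C_c(\mathbb R^d;\mathbb R^{2(k+1)})$. For each test function $F$,
$$\mathcal M_t(F)=\pi_t(F)-\int_0^t(\pi_sQ_b)(F)\,ds$$
is a martingale. Given an integer $p$, call $(z,n)$ *faulty* if
$$\sup_{nT\le t\le(n+p)T}|\mathcal M_t(F)-\mathcal M_{nT}(F)|>1/p$$
for some $F=F_i(\cdot-\ell z)$ with $i\le p$.

**Lemma 6.1.** *For $p$ large and $\gamma$ small, every block $(z,n)$ that is not faulty has the following properties.*

*(i) If it is good, then $(z',n+1)$ is good for $|z'-z|\le1$.*

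*(ii) If $U_{nT}=\bar U$ within distance $p$ of $\ell z$, then it is good.*

**Proof.** We may take $(z,n)=(0,0)$. Suppose there are counterexample trajectories with $p\to\infty$ and $\gamma\to0$. The drifts are bounded and the martingale terms vanish. So a subsequence of $\pi_t$ converges vaguely, locally uniformly in time, to a pair of density profiles. The fields $b_j$ converge locally uniformly, and therefore the limit solves (2.1).

In case (i) the block $(0,0)$ is good for the limit, so its successors are very good by Corollary 4.4. In case (ii) the limit is the constant solution, whose blocks are very good. In both cases the blocks in question are eventually good along the sequence, which is a contradiction. ∎

**Lemma 6.2.** *Fix $p$. There is $\varepsilon=\varepsilon(\gamma)\to0$ such that, for every initial configuration and every finite set $\mathcal Z$ of blocks,*
$$P[\text{all blocks of }\mathcal Z\text{ are faulty}]\le\varepsilon^{|\mathcal Z|}.\tag{6.1}$$

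**Proof.** Constants in this proof depend on $p$. Choose $n\ge c|\mathcal Z|$ of the blocks whose martingale increments involve disjoint space-time regions. For each of them choose a test function and a sign, which can be done in $(2p)^n$ ways. Stop each signed increment when it exceeds $1/p$, and let $X$ be their sum.

The martingale $X$ has jumps at most $C/N$ and predictable quadratic variation at most $Cn/N$. Hence $Ee^{\theta NX}\le e^{C\theta^2Nn}$ for $0<\theta\le1$. Taking $\theta$ small gives $P[X\ge n/p]\le e^{-cNn}$. A union bound over the choices finishes the proof. ∎

An *open path* is a sequence of blocks $(z_i,i)$ that are not faulty and satisfy $|z_{i+1}-z_i|\le1$. By Appendix B, (6.1) implies
$$P[\text{no open path from }(0,0)\text{ to }(z,n)]\le\varepsilon'\quad\text{for }n\ge2|z|+4,\tag{6.2}$$
where $\varepsilon'=\varepsilon'(\gamma)\to0$.

**Proof of Theorem 2.2.** Suppose some excitatory neuron in $\Lambda_z$ is active, and take $p\ge\ell$. With probability at least some $c(\gamma)>0$, the configuration a time $T$ later equals $\bar U$ within distance $p$ of $\ell z$. Indeed $J>0$ near the origin, so we can activate all neurons of this cube one at a time. Those that are not active in $\bar U$ can then fire and be raised to their prescribed levels by nearby excitatory neurons that stay active. The required rates are at least $c/N$, and all other jumps in the cube have bounded rates.

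Let $\sigma$ be the first multiple of $T$ at which such a cube is present somewhere. Then $P[\sigma<\infty]>0$, and $\sigma<\infty$ almost surely on $\mathcal S$. Let $\mathcal G_n$ be the event that $(0,n)$ is good and not faulty. The strong Markov property, Lemma 6.1 and (6.2) give
$$\limsup_{n\to\infty}P[\sigma<\infty,\ \mathcal G_n^c]\le\varepsilon'P[\sigma<\infty].\tag{6.3}$$
So infinitely many $\mathcal G_n$ occur with probability at least $(1-\varepsilon')P[\sigma<\infty]$. On that event $\mathcal S$ holds. Also, some neuron near the origin is active for an infinite total time, and hence fires infinitely often.

Starting from $\bar U$, we have $P[\mathcal G_n]\ge1/2$ for all $n\ge4$. Average the law of the process over time and over the translations in one period of $\bar U$. By the Feller property, any limit point $\nu$ is stationary. It is also translation invariant, and $\nu(U^1(0)=k)=\nu(b_1(0))\ge M/T$. ∎

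**Proof of Theorem 2.4.** By the uniformity noted at the end of Section 5, there is $n_0$ such that every solution with $(0,0)$ good satisfies $|\int F(\rho_j-\rho^*)|\le\epsilon/2$ during $[n_0T,(n_0+1)T]$.

Take $p$ large and $\gamma$ small. The compactness argument of Lemma 6.1 shows that $\mathcal G_n$ implies $|\pi^j_t(F)-\rho^*\int F|\le\epsilon$ during $[(n+n_0)T,(n+n_0+1)T]$. Finally, (6.3) and the bound $P[\mathcal S]\ge(1-\varepsilon')P[\sigma<\infty]$ give
$$\limsup_{n\to\infty}P[\mathcal G_n^c\mid\mathcal S]\le\frac{\varepsilon'}{1-\varepsilon'},$$
uniformly in the initial configuration. ∎

## 7. Proof of Theorem 2.1

If $b_1$ and $b_2$ were equal, the theorem would follow at once from (3.2). We show that their difference contributes only a small fraction of the total activity, even when that activity is very low. Let $\xi=\gamma^{1/4}$.

**Lemma 7.1.** *On the space of vectors with zero sum there is a $C^1$ function $W$ such that $|\nabla W|\le C$, the gradient $\nabla W$ is $C/\xi$-Lipschitz, and for all $b\in[0,1]^2$*
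$$\nabla W(\delta)\cdot\delta Q_b\le-c\,b_1|\delta|+C\xi(b_1+b_2).$$

**Proof.** In the setting of Lemma 3.1 define $\|\delta_0\|=\sup e^{c\int_0^tb_1}|\delta_t|$, with the supremum over all times and all inputs. This is a norm equivalent to $|\cdot|$, and $\|\delta e^{tQ_b}\|\le e^{-cb_1t}\|\delta\|$.

Choose a Euclidean norm $|\cdot|_2$ in which $e_k-e_0$ is orthogonal to $\{\delta(k)=0\}$. Then $e^{tQ_0}$ does not increase either norm. So it does not increase the Moreau envelope
$$W(\delta)=\min_{\delta'}\Big(\|\delta'\|+\frac{|\delta-\delta'|_2^2}{2\xi}\Big).$$
The gradient of a Moreau envelope is $1/\xi$-Lipschitz, equals $(\delta-\delta')/\xi$ at the minimizer $\delta'$, and is a subgradient of $\|\cdot\|$ at $\delta'$ [11]. In particular it is bounded, and $|\delta-\delta'|\le C\xi$. Therefore
$$\nabla W\cdot\delta Q_b\le-cb_1|\delta|+C\xi,\qquad\nabla W\cdot\delta Q_0\le0 .$$
For $b\ne0$, apply these bounds to $Q_b=(1-\theta)Q_0+\theta Q_{b/\theta}$ with $\theta=\max(b_1,b_2)$. ∎

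Let $\mathcal L$ be the generator of the particle system. Fix $t$ and put
$$\mathcal A=\sup_{x,j}E\int_0^t\mathbf 1_{U^j_s(x)=k}\,ds\le t .$$
Let $\zeta_x$ be $N^{-1}$ times the number of active neurons within distance 4 of $x$. Then $\zeta_x\le C$ and $E\int_0^t\zeta_x\le C\mathcal A$. Within distance 3 of $x$, the fields $b_j$ are bounded by $C\zeta_x$ and are $C\zeta_x$-Lipschitz.

Call a nonnegative quantity *negligible* if the expectation of its integral over $[0,t]$ is at most $C(1+\xi\mathcal A)$, uniformly in $x$. Each conclusion below comes from Dynkin's formula applied to a bounded local function.

*The two populations.* Let $d_y=e_{U^1(y)}-e_{U^2(y)}$, and let $\delta_x$ be the average of $d_y$ over $|y-x|\le\xi$. Its drift is $\delta_xQ_{b(x)}+O(\xi\zeta_x)$. Its jumps have size at most $C/(N\xi^d)$ and total rate at most $CN\zeta_x$. Since $N\xi^{2d+2}\ge c$, Lemma 7.1 gives
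$$\mathcal LW(\delta_x)\le-c\,b_1(x)|\delta_x|+C\xi\zeta_x .$$
So $b_1(x)|\delta_x|$ is negligible.

*The two fields.* Let $Z=b_1(x)-b_2(x)$. Then $\mathcal LZ=-Z+X$, where
$$X=\frac{\lambda_1}N\sum_yJ(x-y)\,b_1(y)\,d_y(k-1).$$
The coefficient $J(x-y)b_1(y)$ is $C\zeta_x$-Lipschitz in $y$. Replacing $d_y$ by $\delta_y$ therefore changes $X$ by at most $C\xi\zeta_x$, so $|X|$ is negligible. Since $\mathcal LZ^2\le-2Z^2+2|X|+C\zeta_x/N$, the quantity $Z^2$ is negligible too.

Write $\psi=\psi(U^j(x))$. A firing does not change $\psi$, and so
$$\mathcal L(Z\psi)=-Z\psi+O\big(|X|+|Z|\zeta_x+\zeta_x/N\big).$$
Using $|Z|\zeta_x\le\xi^{-1/2}Z^2+C\xi^{1/2}\zeta_x$, we obtain
$$\Big|E\int_0^tZ\psi\,ds\Big|\le C\xi^{-1/2}+C\xi^{1/2}\mathcal A .$$

*Conclusion.* By (3.2), $\mathcal L\phi(U^j(x))\ge\kappa\mathbf 1_{U^j(x)=k}-b_1(x)-Z\psi$. Also $E\int_0^tb_1(x)\le\mathcal A$. Hence
$$\kappa\mathcal A\le(1+C\xi^{1/2})\mathcal A+C\xi^{-1/2}.$$
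For $\kappa>1$ and $\gamma$ small, this bounds $\mathcal A$ uniformly in $t$. The expected number of firings of a neuron equals its expected active time, so the theorem follows. ∎

## 8. Open cases

For $\lambda_2<\lambda_1$, outside cases (b) and (c), our results leave the interval $1/2\le\kappa\le1$ undecided. This includes the purely excitatory process with $k\ge5$ and $k<\lambda_1\le2k$. Any further pair $(\mu,f)$ satisfying (3.5) would extend Theorem 2.2 with no other change in the proof.

We have not treated different kernels for the two types of neurons, and our survival proofs need $\hat J\ge0$. Theorem 2.4 identifies the active stationary states as $\gamma\to0$, but does not assert uniqueness at fixed $\gamma$.

## Appendix A. Proof of Lemma 3.2

If $f=\Psi-\mu*\Psi$, then $\int f=\kappa(1-|\mu|)$. The second inequality in (3.5) then follows from $\kappa<1$ and $\int f>0$. In this appendix a hat denotes the Laplace transform.

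**Case (a), and case (b) with $k=2$.** As usual for birth and death chains [10], $Ee^{-s\Gamma}=1/P_k(s)$, where $P_{-1}=P_0=1$ and
$$\lambda_1(P_{i+1}-P_i)+\lambda_2(P_{i-1}-P_i)=sP_i .$$
The polynomial $P_k-1$ has degree $k$. It has no positive zero, and it has a simple zero at $0$, with derivative $\kappa$. We claim that all its zeros are real. This is clear for $k=2$.

Let $\vartheta=\lambda_2/\lambda_1>1$ and substitute $s=-\lambda_1(1+\vartheta-2\sqrt\vartheta\cos\theta)$. The recursion gives
$$P_k=\vartheta^{k/2}\,\frac{\sin(k+1)\theta-\sqrt\vartheta\,\sin k\theta}{\sin\theta}.$$
At $\theta=i\pi/k$, for $1\le i\le k-1$, this equals $(-1)^i\vartheta^{k/2}$. So $P_k-1$ has sign $(-1)^i$ at these $k-1$ decreasing negative values of $s$, and sign $(-1)^k$ near $-\infty$. It therefore has $k-1$ negative zeros. The case $\vartheta=1$ follows by continuity.

Consequently, for some $s_1,\dots,s_{k-1}>0$,
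$$\widehat{m'}(s)=\frac s{P_k(s)-1}=\frac1\kappa\prod_{i=1}^{k-1}\frac{s_i}{s+s_i}.$$
Thus $\kappa m'$ is the density of a sum of independent exponential variables, and $m$ increases to $1/\kappa$.

Take $\mu=1/\kappa-m\ge0$. Laplace transforms give
$$f(r)=(\Psi-\mu*\Psi)(r)=\frac1\kappa\int_r^\infty\Psi=\frac1\kappa E(\Gamma-r)_+ ,$$
which has the required form. Since $\mu'=-m'$, we have $K\ge(1-|\mu|)m'\ge0$.

In the next two cases we rescale $r$ so that $\lambda_1=1$. This does not affect $|\mu|$, convexity, or the sign of $K$. Then $\Psi(r)=e^{-r}\sum_{i<k}r^i/i!$.

**Case (b) with $k=3$.** Take $\mu=\frac12e^{-3r/2}$, so that $|\mu|=1/3$. Then
$$f=3e^{-3r/2}+2(r-1)e^{-r},\qquad e^rf''=\tfrac{27}4e^{-r/2}+2r-6\ge4\log\tfrac{27}{16}-2>0 .$$
Here $\widehat{m'}(s)=1/(s^2+3s+3)$, so $m'(r)=\frac2{\sqrt3}e^{-3r/2}\sin\frac{\sqrt3}2r$. For $\tau\le0$ we have $K(\tau)=\frac12e^{3\tau/2}\,\widehat{m'}(3/2)>0$. For $\tau>0$,
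$$e^{3\tau/2}K(\tau)\ge\frac34-\frac2{\sqrt3}\Big(\frac13+\frac16\Big)>0 .$$

**Case (c).** Take $\mu=e^{-2r}$. Then $f=(1+r^2/2)e^{-r}$ and $f''=\frac12(r-2)^2e^{-r}\ge0$.

**Case (d).** Take $\mu=0$ and $f(r)=E(2-r/\Gamma)_+\ge\Psi(r)$. Then $\int f=2\kappa<1$. The measure $f''$ has an exponential tail and total mass $E\Gamma^{-1}$, which is finite because $k\ge2$. ∎

## Appendix B. Proof of (6.2)

We use the contour argument for oriented percolation [8]. Let $n'=\lfloor n/4\rfloor$. Choose $y_0=0,\dots,y_{2n'}=z$ in $\mathbb Z^d$ with $|y_{i+1}-y_i|\le1$, and let $\mathsf e$ be a coordinate vector.

To a point $(i_1,i_2)\in\{0,\dots,n'\}^2$ with $i=i_1+i_2<2n'$, attach the two blocks
$$\big(y_i+(i_1-i_2)\mathsf e,\ 2i\big),\qquad\big(y_{i+1}+(i_1-i_2)\mathsf e,\ 2i+1\big).$$
To $(n',n')$ attach $(z,4n'),\dots,(z,n)$. Call a point closed if one of its blocks is faulty. Different points have disjoint sets of blocks, so by (6.1) any $j$ given points are all closed with probability at most $(4\varepsilon)^j$. An up-right path of points that are not closed, from $(0,0)$ to $(n',n')$, gives an open path of blocks.

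Suppose there is no such path and $(0,0)$ is not closed. The boundary of the set reachable from $(0,0)$ then contains a dual path separating the two corners. It runs from the left or top side of the square to the bottom or right side. Let $j$ be its length.

At least $j/2$ of its steps go right or down. Each of these crosses a bond leading from a reachable point to a closed one, so the path determines at least $j/4$ closed points. Either $j\ge n'$, or the path starts within distance $j$ of one of the two corners. Hence there are at most $Cj3^j$ such paths, and we may take
$$\varepsilon'=4\varepsilon+C\sum_{j\ge1}j\,3^j(4\varepsilon)^{j/4}.\qquad∎$$
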